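# Exact Classification of Participants under Unknown Individual Missing Data Mechanisms: Kernel Mode Seeking Attains the Oracle Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify $N$ participants, each observed on $n$ trials, into groups that share a non-parametric regression model. Responses are missing not at random, and every participant has their own unknown propensity score, which depends on the response. The group laws are fixed and mildly regular in the response. The scores of each group range over a weak-* closed class, and the groups must be distinguishable through the law of the covariates given commonly recorded response values.

We construct one polynomial-time procedure that knows neither the number of groups, nor their laws, nor the classes of scores. As $n\to\infty$, it attains the minimax error exponent $D$ of an oracle that knows all of them. Exact classification therefore has the sharp threshold $n=(\log N)/D$, even when the regression functions are not identified. For compact classes of scores bounded away from 0 and 1, and $\log N=O(n)$, optimality also holds population by population: the procedure is exact whenever an oracle knowing the unordered list of all labels and scores is exact with a fixed fraction fewer trials. In a symmetric Gaussian model we compute $D$ and show that trimming extreme responses is the least favourable mechanism.

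**Keywords** classification and cluster analysis, non-parametric regression, missing not at random, propensity score, mode seeking, Chernoff information.

**AMS 2010 subject classifications** 62H30, 62G08, 62C20, 60F10.

## 1. Introduction

Experiments on written word production record the reaction times of many participants to items described by a few covariates. The psychologist wants to know whether everyone relies on the same processes and, if not, who resembles whom. Slama, Slaoui, Le Du and Perret [13] approach this question by non-parametric regression. They let the probability of recording a reaction time depend on that time, and correct a recursive kernel estimator by this propensity score. They then apply $k$-means to the individual mean squared errors of 137 participants. Their theory takes the score as given and does not cover the classification step.

That step is delicate because each participant may lose responses in their own way. Two members of one group can then produce less similar data than two members of different groups. There is one unknown function per participant, and the regression functions need not be identified. We ask how many trials are needed to recover the groups, and how much of this number is due to our ignorance of the model.

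Vogt and Linton [18, 19] classify non-parametric regression curves consistently, and Yamamoto and Terada [21] prove the consistency of $k$-means for discretely observed curves. Mixtures with grouped observations are estimated in [11]. These works do not treat nonignorable missingness or sharp thresholds. Response-dependent missingness is studied in [14, 5, 2] for a single population with a single score. We borrow from this literature the fact that such missingness preserves the law of the covariates given the response.

Optimal clustering exponents and thresholds are known for parametric mixtures [10, 6] and block models [1], where all members of a group have the same law. They are governed by Chernoff-type information [3]. For groups made of different laws, Wang et al. [20] obtain exponential consistency when distances within groups are smaller than distances between groups, which may fail here. In composite testing, no single test attains every oracle exponent in general [7]. The closest precedent for overcoming this with many sequences is the outlier problem of [9], in which all typical sequences share one law.

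We prove that, under the assumptions of Section 2, ignorance of the model costs nothing at first order. Theorems 1 and 2 give the exact error exponent, attained by one procedure for all models and all classes of scores. Under additional compactness and positivity conditions, Theorem 3 compares the procedure with an oracle in the sense of Robbins [12], which knows everything except which participant is which.

The main idea is that the participants' histograms form a cloud whose modes all lie near true individual laws. A participant with atypical data can therefore climb to a mode, and the modes are accurate enough to be compared by a statistic that eliminates the scores.

### Presentation of the method

Let $f$ be a probability law on $\mathbb R^d$. Group $k\in\{1,\dots,K\}$ has a conditional response density $g_k(t|x)$ and a regression function $p_k(x)=\int t\,g_k(t|x)\,dt$. Participant $l$ has a label $z_l$ and a measurable score $\psi_l:\mathbb R\to[0,1]$. Given the covariates, all trials are independent, with
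$$T_{li}\sim g_{z_l}(\cdot|X_{li}),\qquad \mathbb P[\delta_{li}=1\mid X_{li},T_{li}]=\psi_l(T_{li}),\qquad i=1,\dots,n.$$
We observe $O_{li}=(X_{li},Y_{li})$, where $Y_{li}=T_{li}$ if $\delta_{li}=1$ and $Y_{li}=*$ otherwise. We treat two designs.

- In the **independent design**, all the $X_{li}$ are i.i.d. with law $f$.
- In the **common design**, everyone sees the same items: $X_{li}=X_i$, with $X_1,\dots,X_n$ i.i.d. with law $f$.

For $h\in\{1,\frac12,\frac14,\dots\}$, partition $\mathbb R^d$ into the dyadic cubes of side $h$ in $[-1/h,1/h)^d$ and one remaining set. Partition $\mathbb R\cup\{*\}$ into the dyadic intervals of length $h$ in $[-1/h,1/h)$, the rest of $\mathbb R$, and $\{*\}$. The products of these sets are the *cells* at resolution $h$. These partitions are nested and generate the Borel sets.

Unless stated otherwise, $h$ is the largest such number not exceeding $n^{-1/(8d+8)}$. Put $m=\lceil n^{4/5}\rceil$ and $r=m/n$. We write $\|\cdot\|$ for the total variation distance, which is half the $L^1$ distance. For probability vectors $\mu,\mu'$ on the cells, let
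$$\Delta(\mu,\mu')=\sum_I\ \min_{0\le s\le1}\ \sum_A\big|(1-s)\mu(A\times I)-s\mu'(A\times I)\big|,$$
where $A$ runs over the covariate cells and $I$ over the bounded response intervals.

**Algorithm 1.**

1. Compute the histogram $\mu_l$ of each participant. As in [13], this can be done recursively with stepsize $1/i$: $\mu_{l,i}(\cdot)=(1-i^{-1})\mu_{l,i-1}(\cdot)+i^{-1}\mathbb 1\{O_{li}\in\cdot\}$ and $\mu_l=\mu_{l,n}$.
2. Form the kernel count $F(\mu)=\#\{l:\|\mu_l-\mu\|\le r\}$.
3. Starting from each $\mu_l$, move to an observed histogram within distance $2r$ with a strictly larger value of $F$, as long as one exists. Call the end point a *mode*.
4. Link two modes if $\Delta\le1/\log n$. Put two participants in the same group if their modes are in the same connected component.

Step 3 is the hill climbing of Koontz, Narendra and Fukunaga [8] (see also [17]), applied to histograms. The running time is polynomial in $N$ and $n$.

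## 2. Notations and assumptions

A *model* consists of $K$, $f$, the densities $g_k$, and classes $\Psi_1,\dots,\Psi_K$ of scores. It is fixed as $n\to\infty$. A *population* is a list $(z_l,\psi_l)_{l\le N}$ with $\psi_l\in\Psi_{z_l}$. Group sizes are unrestricted. The loss $L$ of a procedure is the smallest number of participants whose removal makes the estimated and true partitions coincide.

Let $P_{k,\psi}$ be the law of one observation in group $k$ with score $\psi$. For any law $R$, let $R^h$ be its vector of cell probabilities. The number of cells is $M=O(n^{1/4})$, so the number of possible histograms is at most
$$B=(n+1)^M,\qquad \log B=O(n^{1/4}\log n).$$
We write $\mathbb P_*,\mathbb E_*$ for probability and expectation given the items in the common design. In the independent design they are unconditional. Put $\bar\mu_l=\mathbb E_*\mu_l$ and
$$e_{jk}(t)=\min_{0\le s\le1}\int\big|(1-s)g_j(t|x)-s\,g_k(t|x)\big|\,f(dx).$$
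Thus $e_{jk}(t)>0$ means that both groups can produce the response $t$, and that their laws of $X$ given $T=t$ differ.

**Assumptions:**

$(A_1)$ In each group $\mathbb E|T|<\infty$, and for some $C,a>0$ and all $u$,
$$\iint|g_k(t+u|x)-g_k(t|x)|\,dt\,f(dx)\le C|u|^a.$$

$(A_2)$ Each $\Psi_k$ is nonempty and weak-* closed in $L^\infty(\mathbb R)$.

$(A_3)$ For some $\kappa>0$, we have $\int\min(\psi,\psi')\,e_{jk}\,dt\ge\kappa$ for all $j\ne k$, $\psi\in\Psi_j$ and $\psi'\in\Psi_k$.

No smoothness in $x$ is assumed, and none is assumed of the scores. Examples for $(A_2)$ are all scores above a constant, all scores with a given minimal response rate, all monotone scores, and any finite set. Under $(A_2)$, $\Psi_k$ is compact and metrizable, and $\psi\mapsto P^h_{k,\psi}$ is continuous at each resolution.

**Definition 1.** In the independent design, every law $R$ of $(X,Y)$ is *admissible*. In the common design, $R$ is admissible if its $X$-marginal is $f$. Admissible cell vectors are defined in the same way. With $\mathrm{KL}$ the Kullback–Leibler divergence, set
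$$D=\min_{j\ne k}\ \inf_{\psi\in\Psi_j,\ \psi'\in\Psi_k}\ \inf_{R\text{ admissible}}\max\{\mathrm{KL}(R\|P_{j,\psi}),\ \mathrm{KL}(R\|P_{k,\psi'})\}.$$

In the independent design, the inner infimum is the variational form of Chernoff information. In both designs $D>0$. Indeed,
$$2\|P_{j,\psi}-P_{k,\psi'}\|\ge\iint|\psi g_j-\psi'g_k|\,df\,dt\ge\int(\psi+\psi')e_{jk}\,dt\ge2\kappa,$$
so Pinsker's inequality gives $D\ge\kappa^2/2$.

We use the following standard facts (see [16, 4]).

**Lemma 1.**

1. On a finite simplex, $\mathrm{KL}$ is jointly lower semicontinuous and does not increase when cells are merged. For all laws $R,P$, $\mathrm{KL}(R^h\|P^h)\uparrow\mathrm{KL}(R\|P)$ as $h\downarrow0$.
2. If $n$ independent variables with values in a finite set have average law $\bar P$, their histogram equals $\nu$ with probability at most $e^{-n\mathrm{KL}(\nu\|\bar P)}$.

Part 2 does not require identical laws. We may assume $\nu\ll\bar P$. The product $\prod_i(\nu/\bar P)(O_i)$ then has mean at most one by the arithmetic–geometric mean inequality, and it equals $e^{n\mathrm{KL}(\nu\|\bar P)}$ on the event considered.

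**Remark 1.** Assumption $(A_3)$ cannot be replaced by $D>0$. Suppose that two groups have positive response densities $\pi_1,\pi_2$ and the same law of $X$ given $T$. Give them the scores $\psi=\min(1,\pi_2/\pi_1)$ and $\psi'=\frac12\min(1,\pi_1/\pi_2)$. Then $D>0$, but $P_{2,\psi'}=P_{1,\psi/2}$. The same data arise from a single group with scores $\psi$ and $\psi/2$, so no procedure ignorant of the model can be right in both cases.

## 3. Main results

Assumptions $(A_1)$–$(A_3)$ hold throughout this section, and every statement covers both designs. We first establish three propositions.

### 3.1. Location of the modes

**Proposition 1.** For $n\ge n_0(d)$ and every population of any size, with $\mathbb P_*$-probability at least $1-5/n$, every mode is within distance $2r$ of some $\bar\mu_l$.

*Proof.* **Step 1.** Put $H=2^{-M-1}e^{mr^2/2}$. Since $mr^2\ge n^{2/5}$, for large $n$ we have $4M\le mr^2$ and $H\ge n^2B^4$. We claim that every possible histogram $\nu$ with $\|\nu-\bar\mu_l\|>r$ satisfies
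$$\mathbb P_*[\|\mu_l-\nu\|\le r]\ge H\,\mathbb P_*[\mu_l=\nu].\tag{1}$$

Let $S$ be an independent, uniformly chosen set of $m$ trials of participant $l$, and let $\mu_S$ be their histogram. Given trials with $\mu_l=\nu$, the hypergeometric variance and the Cauchy–Schwarz inequality bound the mean of $\|\mu_S-\nu\|$ by $\frac12\sqrt{M/m}\le r/4$. So with conditional probability at least $1/2$ we have $\|\mu_S-\nu\|\le r/2$, and then $\|\mu_S-\bar\mu_l\|>r/2$.

Let $E_S$ be the event that the trials outside $S$ put at most $n\nu(c)$ points in each cell $c$. For every $S$,
$$\{\mu_l=\nu\}\subset E_S\subset\{\|\mu_l-\nu\|\le r\}.$$
Given $S$, the event $E_S$ is independent of $\mu_S$. Hence
$$\tfrac12\,\mathbb P_*[\mu_l=\nu]\le\mathbb P_*[\|\mu_l-\nu\|\le r]\ \mathbb P_*[\|\mu_S-\bar\mu_l\|>r/2].$$
For a union $U$ of cells, Maclaurin's inequality for symmetric means gives
$$\mathbb E_*e^{um\mu_S(U)}\le\big(1-\bar\mu_l(U)+\bar\mu_l(U)e^u\big)^m.$$
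Hoeffding's binomial bound therefore applies: $\mathbb P_*[\mu_S(U)-\bar\mu_l(U)>r/2]\le e^{-mr^2/2}$. A union bound over the $2^M$ sets $U$ proves (1).

**Step 2.** Let $\hat\lambda(\nu)=\#\{l:\mu_l=\nu\}$ and $\lambda(\nu)=\mathbb E_*\hat\lambda(\nu)$. The variance of $\hat\lambda(\nu)$ is at most $\lambda(\nu)$. By the Markov and Chebyshev inequalities, with probability at least $1-5/n$, all $\nu$ satisfy
$$\hat\lambda(\nu)\le nB\lambda(\nu),\qquad\text{and}\qquad\hat\lambda(\nu)\ge\lambda(\nu)/2\ \text{ if }\lambda(\nu)\ge nB.\tag{2}$$

Assume (2), and let $\mu$ be an observed histogram farther than $2r$ from every $\bar\mu_l$. Some $\nu$ within $r$ of $\mu$ has $\hat\lambda(\nu)\ge F(\mu)/B$. Inequality (1) applies to this $\nu$ for every $l$. Summing it over $l$, we find $\nu'$ within $r$ of $\nu$ such that
$$\lambda(\nu')\ge\frac{H\lambda(\nu)}B\ge\frac{HF(\mu)}{nB^3}\ge nB\,F(\mu).$$
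As $F(\mu)\ge1$, (2) yields $F(\nu')\ge\hat\lambda(\nu')>F(\mu)$. Thus $\nu'$ is an observed histogram within $2r$ of $\mu$ with a larger count, and $\mu$ is not a mode. □

### 3.2. An oracle inequality

**Lemma 2.** As $n\to\infty$, uniformly over the scores in their classes:

1. $\Delta(P^h_{k,\psi},P^h_{k,\psi'})=O(h^a)$.
2. $\Delta(P^h_{j,\psi},P^h_{k,\psi'})\ge\kappa-o(1)$ for $j\ne k$.
3. There is an event $\Omega_n$, depending only on the shared items, with $\mathbb P[\Omega_n]\to1$, on which $\|\bar\mu_l-P^h_{z_l,\psi_l}\|\le(\log n)^{-2}$ for all participants of all populations.

*Proof.* The function $\Delta$ is 1-Lipschitz in each argument for the $\ell^1$ norm. Below, $\|\cdot\|_1$ is the norm of $L^1(f\otimes dt)$.

For part 1, average $g_k$ in $t$ over the dyadic intervals of length $h$, and call the result $\tilde g_k$. By $(A_1)$, $\|g_k-\tilde g_k\|_1\le2Ch^a$. With $\tilde g_k$ in place of $g_k$, the mass of $A\times I$ is $\int_I\psi$ times a factor that does not depend on $\psi$. For each $I$ the two vectors are then proportional, so $\Delta=0$. The Lipschitz property concludes.

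For part 2, average $g_k$ over each cell $A\times I$ with $I$ bounded, and set the result $\bar g_k$ to zero elsewhere. Martingale convergence gives $\|\bar g_k-g_k\|_1\to0$. Define $\bar e$ from $\bar g_j,\bar g_k$ as $e_{jk}$ is defined from $g_j,g_k$. Then $\bar e$ is constant on each $I$, and $\int|\bar e-e_{jk}|\to0$.

Let $\bar\psi,\bar\psi'$ be the averages of the scores over the intervals. Since $(1-s)\bar\psi+s\bar\psi'\ge\min(\bar\psi,\bar\psi')$, the value of $\Delta$ computed with $\bar g_j,\bar g_k$ is at least
$$\int\min(\bar\psi,\bar\psi')\,\bar e\ge\int\min(\psi,\psi')\,\bar e\ge\kappa-o(1).$$
The Lipschitz property again concludes.

In part 3, the difference is zero in the independent design. In the common design, for every score in group $k$, it is at most
$$V=\sum_A\int\Big|\frac1n\sum_i\mathbb 1_A(X_i)g_k(t|X_i)-\int_Ag_k(t|x)f(dx)\Big|\,dt.$$
Replacing $g_k$ by $\tilde g_k\mathbb 1_{[-1/h,1/h)}$ changes $\mathbb EV$ by $O(h^a+h)$, because $\mathbb E|T|<\infty$. After this replacement, $V$ is a sum of at most $M$ absolute deviations of sample means. The averaged variables lie in $[0,1]$ and their expectations sum to at most one, so this sum has mean at most $\sqrt{M/n}$. Markov's inequality concludes. □

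**Proposition 2.** Fix $\gamma>0$. For large $n$, the following holds on $\Omega_n$ and the event of Proposition 1. Let $\mathcal T_1,\dots,\mathcal T_K$ be sets of probability vectors at mutual distance at least $\gamma$, with $\bar\mu_l\in\mathcal T_{z_l}$ for all $l$. Then Algorithm 1 satisfies
$$L\le(B+1)W,\qquad W=\#\{l:\mu_l\notin\mathcal T_{z_l}\}.$$

*Proof.* Take $n$ so large that $4r<\gamma$. Each mode is within $2r$ of some $\bar\mu_l$. Give it the label $z_l$, which is unambiguous.

By Lemma 2, two modes with the same label have
$$\Delta=O(h^a+r+(\log n)^{-2})=o(1/\log n),$$
whereas two modes with different labels have $\Delta\ge\kappa-o(1)$. Step 4 therefore groups the modes exactly by label.

Suppose that $\mu_l\in\mathcal T_{z_l}$ and $F(\mu_l)>W$. Every point on the path starting at $\mu_l$ has $F>W$, so it is within $r$ of some $\mathcal T_k$. Steps have length at most $2r$ and $4r<\gamma$, so $k$ remains equal to $z_l$ along the path. The final mode thus has label $z_l$.

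Finally, at most $W$ participants have $\mu_l\notin\mathcal T_{z_l}$. At most $BW$ have $F(\mu_l)\le W$, since each such histogram occurs at most $W$ times. □

### 3.3. Separation of the groups

Let $\mathcal B_k(\psi,\theta)$ be the set of admissible $R$ with $\mathrm{KL}(R\|P_{k,\psi})\le\theta$.

**Proposition 3.** Let $E_k\subset\Psi_k\times[0,\infty)$ be compact. Suppose that the $K$ sets $\bigcup_{(\psi,\theta)\in E_k}\mathcal B_k(\psi,\theta)$ are pairwise disjoint. Then there are $\gamma,\zeta>0$ and, for large $n$, sets $\mathcal T_k$ at mutual distance at least $\gamma$ with the following property on $\Omega_n$. If $z_l=k$, $(\psi,\theta)\in E_k$ and $\|P_{k,\psi_l}-P_{k,\psi}\|\le\zeta$, then
$$\bar\mu_l\in\mathcal T_k\qquad\text{and}\qquad\mathbb P_*[\mu_l\notin\mathcal T_k]\le e^{-n(\theta+\zeta)}.$$

*Proof.* **Step 1: a fixed resolution suffices.** Fix $j\ne k$. For a dyadic resolution $b$, let $Z_b$ be the set of $((\psi,\theta),(\psi',\theta'))\in E_j\times E_k$ for which some admissible vector $\nu$ satisfies
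$$\mathrm{KL}(\nu\|P^b_{j,\psi})\le\theta,\qquad\mathrm{KL}(\nu\|P^b_{k,\psi'})\le\theta'.\tag{3}$$
By Lemma 1, the sets $Z_b$ are compact and decrease as $b\downarrow0$. If none is empty, they have a common point.

At that point, the solutions of (3) form nonempty compact sets, and merging cells maps finer solutions to coarser ones. A diagonal argument gives a consistent sequence of solutions $(\nu_b)$. The ratios $\nu_b/P^b_{j,\psi}$ form a $P_{j,\psi}$-martingale bounded in $L\log L$. They converge in $L^1$ to the density of a law $R$ with $R^b=\nu_b$ for all $b$. This law is admissible, and by Lemma 1 it belongs to both balls. This contradicts the hypothesis.

Hence, for some fixed $b$, the compact sets
$$\mathcal U_k=\{\nu\text{ admissible}:\mathrm{KL}(\nu\|P^b_{k,\psi})\le\theta\text{ for some }(\psi,\theta)\in E_k\}$$
are pairwise disjoint. Choose $\gamma>0$ such that their mutual distances are at least $3\gamma$. For $h\le b$, let $\mathcal T_k$ consist of the vectors whose version at resolution $b$ is within $\gamma$ of $\mathcal U_k$. Merging cells contracts distances, so the $\mathcal T_k$ are at mutual distance at least $\gamma$.

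**Step 2: large deviations.** There is $\zeta>0$ such that $\nu$ is within $\gamma$ of $\mathcal U_k$ whenever
$$(\psi,\theta)\in E_k,\qquad\|\bar P-P^b_{k,\psi}\|\le2\zeta,\qquad\mathrm{KL}(\nu\|\bar P)\le\theta+2\zeta,$$
and, in the common design, $\nu$ and $\bar P$ have the same $X$-marginal. Otherwise, take counterexamples with $\zeta\to0$. By compactness and lower semicontinuity, a subsequence of the vectors $\nu$ would converge to a point of $\mathcal U_k$, which is impossible.

On $\Omega_n$, for large $n$, we may apply this with $\bar P=\bar\mu_l^b$. Taking $\nu=\bar P$ gives $\bar\mu_l\in\mathcal T_k$. Taking $\nu=\mu_l^b$ shows that $\mu_l\notin\mathcal T_k$ forces $\mathrm{KL}(\mu_l^b\|\bar P)>\theta+2\zeta$. At resolution $b$ there are only polynomially many histograms, so Lemma 1 gives the stated bound. □

### 3.4. Error exponent and exact classification

**Theorem 1.** For every model satisfying $(A_1)$–$(A_3)$ and every $\theta\in(0,D)$, Algorithm 1 satisfies
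$$\sup\ \mathbb P\big[L>Ne^{-n\theta}\big]\longrightarrow0\qquad(n\to\infty),$$
where the supremum is over all $N$ and all populations of size $N$.

*Proof.* Since $\theta<D$, Proposition 3 applies with $E_k=\Psi_k\times\{\theta\}$. On $\Omega_n$ it gives $\mathbb E_*W\le Ne^{-n(\theta+\zeta)}$. By Propositions 1 and 2 and Markov's inequality,
$$\mathbb P[L>Ne^{-n\theta}]\le\mathbb P[\Omega_n^c]+\frac5n+(B+1)e^{-n\zeta}\longrightarrow0.\qquad\square$$

**Theorem 2.** Let $\theta>D$ and $N\ge e^{n\theta}$. Every procedure, even one that knows the model, satisfies
$$\sup\ \mathbb P\big[L>Ne^{-n\theta}\big]\longrightarrow1\qquad(n\to\infty),$$
where the supremum is over populations of size $N$.

*Proof.* Take $\theta'\in(D,\theta)$. Choose $P=P_{j,\psi}$ and $P'=P_{k,\psi'}$ with $j\ne k$, and an admissible $R$ whose divergences from both are less than $\theta'$. Fix one score in each other group, and draw the labels independently and uniformly.

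Let $G$ be the event that $dR^{\otimes n}/dP^{\otimes n}$ and $dR^{\otimes n}/dP'^{\otimes n}$ are both at most $e^{n\theta'}$. The law of large numbers gives $R^{\otimes n}(G)\to1$. In the common design, conditioning on the items leaves these ratios unchanged, and the conditional probability of $G$ tends to one in probability.

The Bayes error $b_n$ for one label is at least $K^{-1}\int\min(dP^{\otimes n},dP'^{\otimes n})$, with conditional laws in the common design. Therefore $b_n\ge e^{-n\theta'}/(2K)$ with probability tending to one.

Given the data, the labels are independent. The number of errors of any labelling is thus stochastically at least that of the Bayes rule, which is $\mathrm{Binomial}(N,b_n)$ under $\mathbb P_*$. By Chebyshev's inequality, it exceeds $Ne^{-n\theta}$ with probability tending to one.

With probability tending to one, every group also has at least $N/(2K)$ members. In that case, for large $n$, the inequality $L\le Ne^{-n\theta}$ implies that one of the $K!$ labellings of the $K$ largest estimated blocks makes at most $L$ errors. A union bound shows that this has vanishing probability. The supremum over populations is at least the average over labels. □

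**Corollary 1.** Suppose that $D<\infty$ and $n\to\infty$.

1. If $\liminf nD/\log N>1$, Algorithm 1 recovers the partition, including the number of groups present, with probability tending to one uniformly over populations.
2. If $\limsup nD/\log N<1$, the worst-case probability of exact recovery tends to zero for every procedure.

*Proof.* In the first case, apply Theorem 1 with $\theta<D$ such that eventually $Ne^{-n\theta}<1$. In the second, apply Theorem 2 with $\theta>D$ such that eventually $N\ge e^{n\theta}$. □

### 3.5. Optimality for each population

A given population can be easier than the worst case, for example when its unfavourable scores are rare. Algorithm 1 exploits this as well.

**Theorem 3.** Assume in addition that each $\Psi_k$ is compact in $L^1(e^{-|t|}dt)$, and that all scores take values in $[c,1-c]$ for some $c>0$. Consider any sequence of populations with $\log N=O(n)$, with the participants presented in uniformly random order. Fix $\eta\in(0,1)$.

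Suppose that some procedure, knowing the model and the unordered list of pairs $(z_l,\psi_l)$, achieves $\mathbb P[L=0]\to1$ from the first $n'=\lfloor(1-\eta)n\rfloor$ trials. Then Algorithm 1 achieves $\mathbb P[L=0]\to1$ from $n$ trials.

By Helly's theorem, the additional assumption holds, for instance, for the class of all monotone scores with values in $[c,1-c]$.

*Proof.* It suffices to prove the conclusion along a further subsequence of any subsequence. Give $\Psi_k$ the stated metric, for which $\psi\mapsto P_{k,\psi}$ is continuous in total variation. Fix a countable base of open sets. We may assume that
$$\rho_k(U)=\lim n^{-1}\log\#\{l:z_l=k,\ \psi_l\in U\}$$
exists for every basic set $U$. These limits are bounded above, and each is nonnegative or $-\infty$. The function $\rho_k(\psi)=\inf_{U\ni\psi}\rho_k(U)$ is upper semicontinuous. Hence
$$E_k=\{(\psi,\theta):0\le\theta\le\rho_k(\psi)\}$$
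is compact, also for the weak-* topology.

**Case 1: the hypothesis of Proposition 3 holds.** By compactness, cover $\Psi_k$ by finitely many basic sets, each of one of two kinds.

- A set of the first kind eventually contains no participant of group $k$.
- A set of the second kind contains a score $\psi$ with $\rho_k(\psi)\ge0$, and all its laws are within $\zeta$ of $P_{k,\psi}$. It eventually contains at most $e^{n(\rho_k(\psi)+\zeta/2)}$ participants of group $k$.

Proposition 3 then gives $\bar\mu_l\in\mathcal T_{z_l}$ for all $l$, and $\mathbb E_*W=O(e^{-n\zeta/2})$ on $\Omega_n$. Propositions 1 and 2 give $\mathbb P[L=0]\to1$.

**Case 2: the hypothesis fails.** We show that the oracle cannot succeed. There are $j\neq k$, scores $\psi,\psi'$ and an admissible $R$ with
$$\mathrm{KL}(R\|P_{j,\psi})\le\rho:=\rho_j(\psi),\qquad\mathrm{KL}(R\|P_{k,\psi'})\le\rho':=\rho_k(\psi').$$
Since $P_{j,\psi}\ne P_{k,\psi'}$, we may assume $\rho>0$. Index the participants by their place in the list before shuffling, and write $P_l=P_{z_l,\psi_l}$.

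If $\rho'>0$, put $R_n=R$. If $\rho'=0$, then $R=P_{k,\psi'}$, and there are participants $l'=l'(n)$ of group $k$ with $\psi_{l'}\to\psi'$. In that case put $R_n=P_{l'}$. In both cases $R_n$ is admissible, and $dR_n/dR$ lies in $[c,1/c]$ and tends to one in $R$-probability.

Let $J$ be the set of members of group $j$ whose scores lie in a small basic neighbourhood $U$ of $\psi$. Then $\log|J|\ge n(\rho-o(1))$. For $l\in J$,
$$\log\frac{dR_n}{dP_l}=\log\frac{dR}{dP_{j,\psi}}+\log\frac{dR_n}{dR}+\log\frac{dP_{j,\psi}}{dP_l}.$$
The first term is $R$-integrable, with mean at most $\rho$. The other two are bounded by $\log(1/c)$ in absolute value. The third tends to zero in $R$-probability as $\psi_l\to\psi$, because $R\ll P_{j,\psi}$.

These variables are therefore uniformly integrable under $R_n$. For small $U$ and large $n$, their means are at most $(1+\eta/2)\rho$. Since $(1-\eta)(1+\eta/2)<1$, the weak law of large numbers for uniformly integrable arrays yields
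$$\max_{l\in J}R_n^{\otimes n'}(G_l^c)\to0,\qquad G_l=\Big\{\frac{dR_n^{\otimes n'}}{dP_l^{\otimes n'}}\le|J|\Big\}.\tag{4}$$
If $\rho'>0$, the same argument gives a set $J'$ in group $k$ satisfying (4). If $\rho'=0$, the set $J'=\{l'\}$ satisfies it trivially.

We now modify the experiment, conditionally on the items in the common design. Mark each $l\in J$ independently with probability $1/|J|$. A marked participant receives data from $R_n^{\otimes n'}$. An unmarked one receives data from the normalization of the nonnegative measure
$$P_l^{\otimes n'}-|J|^{-1}\mathbb 1_{G_l}R_n^{\otimes n'}.$$
This changes the law of participant $l$ by at most $|J|^{-1}R_n^{\otimes n'}(G_l^c)$ in total variation, after averaging over any shared items. Do the same for $J'$. By (4), the law of the whole experiment changes by $o(1)$.

With probability at least $e^{-2}$, exactly one member of $J$ and one member of $J'$ are marked. Their data have the same law, so exchanging their positions in the random order leaves the law of the observations unchanged. The exchange alters the true partition, because $|J|\ge2$. Every procedure therefore fails with probability at least $e^{-2}/2-o(1)$. This contradicts the assumption on the oracle, so Case 2 cannot occur. □

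## 4. Application to reaction time models

### 4.1. Classification by regression function

In an additive model, the groups are exactly the sets of participants that share a regression function. Assumption $(A_3)$ then follows from simple conditions.

**Proposition 4.** Let $g_k(t|x)=\varphi(t-p_k(x))$, where $\varphi$ is a positive, centred, strictly log-concave density. Let the $p_k\in L^1(f)$ be distinct and non-constant. If all scores exceed a positive constant, then $(A_1)$ and $(A_3)$ hold.

*Proof.* The density $\varphi$ has bounded variation and a finite mean, which gives $(A_1)$ with $a=1$. It remains to show that $\int e_{jk}>0$.

Write $\ell=\log\varphi$ and $w_{u,v}(t)=\ell(t-u)-\ell(t-v)$. If $e_{jk}=0$ almost everywhere, Fubini's theorem and continuity show that $w_{p_j(x),p_k(x)}$ is the same function for almost all $x$. It therefore suffices to prove that $w_{u,v}$ determines $(u,v)$ when $u\ne v$, since $p_j$ and $p_k$ would then be constant.

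For $u\ne v$, the function $w_{u,v}$ is strictly monotone, in a direction that determines the sign of $v-u$. It has a zero, because it is the log-ratio of two densities. Suppose that $w_{u,v}=w_{u',v'}$ for two distinct pairs, say with $u<v$ and $u'<v'$.

If the intervals are strictly nested, say $u<u'<v'<v$, then $w_{u,u'}=w_{v,v'}$. This equates a strictly decreasing function with a strictly increasing one. Otherwise the pairs are ordered coordinatewise. Strict concavity then gives different slopes to the chords of $\ell$ over $[t-v,t-u]$ and $[t-v',t-u']$. Both slopes vanish at the zero of $w_{u,v}$, which is again a contradiction. □

This covers Gaussian noise and the ex-Gaussian noise commonly used for reaction times. The algorithm does not need to know $\varphi$.

### 4.2. The cost of trimming

Discarding extreme reaction times is common practice [15]. In the following model, no mechanism with the same response rate is more harmful. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

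**Proposition 5.** In the independent design, consider the two groups $T=\pm p(X)+\varepsilon$, with $\varepsilon$ standard normal and independent of $X$. Suppose that $p(X)$ is integrable, symmetric and not almost surely zero. For $q\in(1/2,1)$, let $\Psi_1=\Psi_2=\{\psi:\mathbb E\psi(T)\ge q\}$, and define $b$ by $\mathbb P[|T|\le b]=q$. Then $(A_1)$–$(A_3)$ hold and
$$D=-\log\Big(1-q+(2\Phi(b)-1)\,\mathbb Ee^{-p(X)^2/2}\Big).$$
The infimum defining $D$ is attained at $\psi=\psi'=\mathbb 1_{[-b,b]}$.

*Proof.* Both groups have the response density
$$\pi(t)=\phi(t)\,\mathbb E\big[e^{-p(X)^2/2}\cosh(tp(X))\big].$$
Assumptions $(A_1)$ and $(A_2)$ are immediate. We have $e_{12}(t)>0$ for $t\ne0$, so $\{e_{12}<u\pi\}$ has $\pi$-measure tending to zero as $u\downarrow0$. Since $\int\min(\psi,\psi')\pi\ge2q-1$, this gives $(A_3)$.

Let $P,P'$ be the two observed laws and $\alpha=\int\sqrt{dP\,dP'}$. Put $dR_0=\sqrt{dP\,dP'}/\alpha$. For every $R$,
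$$\tfrac12\mathrm{KL}(R\|P)+\tfrac12\mathrm{KL}(R\|P')=\mathrm{KL}(R\|R_0)-\log\alpha\ge-\log\alpha.$$
With $\beta=\mathbb Ee^{-p(X)^2/2}$, the arithmetic–geometric mean inequality, applied to the recorded and missing parts, gives
$$\alpha\le1-\int\frac{\psi+\psi'}2\,(\pi-\beta\phi)\,dt.$$
The function $1-\beta\phi/\pi$ is nonnegative and increases with $|t|$. Under the response rate constraint, the integral is thus smallest for $\psi=\psi'=\mathbb 1_{[-b,b]}$.

For this pair the bound on $\alpha$ is an equality, because the two probabilities of missingness given $X$ coincide. The symmetry $t\mapsto-t$ also gives $\mathrm{KL}(R_0\|P)=\mathrm{KL}(R_0\|P')=-\log\alpha$. □

As $\|p\|_\infty\to0$, Taylor expansion gives
$$D\sim\tfrac12\,\mathbb E[p(X)^2]\,\big(q-2b_0\phi(b_0)\big),\qquad b_0=\Phi^{-1}\big(\tfrac{1+q}2\big).$$
For the constant score $\psi\equiv q$, the last factor is $q$ instead. With weak signals, losing 5% of the responses at random therefore raises the threshold number of trials by about 5%. Trimming 5% raises it by about 39%.

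If everyone trims at $b$, the conditional densities can be rearranged outside $[-b,b]$ without changing the law of the data. The regression functions are then not identified under $(A_1)$–$(A_3)$, yet the groups are recovered at the oracle threshold.

### 4.3. Why participants must be classified jointly

Take two groups as in Proposition 4, in the independent design, and let $D_0$ be their information with complete data. Consider the model with $\Psi_1=\{1\}$ and $\Psi_2=\{1/2\}$, and the model with these classes exchanged. Both have $D\ge\log2$, because a law at finite divergence from $P_{k,1}$ has no missing responses.

Now consider a rule that knows $g_1,g_2$ but not the classes, and labels each participant from their own trials alone. To work in both models, it must distinguish $P_{1,1}$ from $P_{2,1}$. By the testing bound in the proof of Theorem 2, its error exponent is at most $D_0$ in one of them, and $D_0$ can be arbitrarily small. Individual profile or conditional likelihood rules can thus lose an arbitrarily large factor in the exponent, even when the regression functions are known.

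## 5. Conclusion

Under $(A_1)$–$(A_3)$, the groups of participants can be recovered at the oracle threshold without estimating any propensity score or regression function. One procedure achieves this for every such model, with independent or common items. Under the further conditions of Theorem 3, it is also optimal for each sequence of populations.

The results are first-order asymptotic statements for fixed group laws. The tuning sequences were chosen for the proofs, and we make no claim about performance at the sample sizes of [13]. Data-driven tuning, group laws that approach each other as $n$ grows, and dependence between successive trials remain to be studied.

## References

1. E. Abbe and C. Sandon, *Recovering communities in the general stochastic block model without knowing the parameters*, Adv. Neural Inf. Process. Syst., vol. 28, 2015.
2. C. Breunig, E. Mammen and A. Simoni, *Nonparametric estimation in case of endogenous selection*, J. Econometrics, vol. 202, pp. 268–285, 2018.
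3. H. Chernoff, *A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations*, Ann. Math. Statist., vol. 23, pp. 493–507, 1952.
4. I. Csiszár, *The method of types*, IEEE Trans. Inform. Theory, vol. 44, pp. 2505–2523, 1998.
5. X. D'Haultfœuille, *A new instrumental method for dealing with endogenous selection*, J. Econometrics, vol. 154, pp. 1–15, 2010.
6. M. Dreveton, A. Gözeten, M. Grossglauser and P. Thiran, *Universal lower bounds and optimal rates: achieving minimax clustering error in sub-exponential mixture models*, Conference on Learning Theory, 2024.
7. M. Feder and N. Merhav, *Universal composite hypothesis testing: a competitive minimax approach*, IEEE Trans. Inform. Theory, vol. 48, pp. 1504–1517, 2002.
8. W. L. G. Koontz, P. M. Narendra and K. Fukunaga, *A graph-theoretic approach to nonparametric cluster analysis*, IEEE Trans. Comput., vol. C-25, pp. 936–944, 1976.
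9. Y. Li, S. Nitinawarat and V. V. Veeravalli, *Universal outlier hypothesis testing*, IEEE Trans. Inform. Theory, vol. 60, pp. 4066–4082, 2014.
10. Y. Lu and H. H. Zhou, *Statistical and computational guarantees of Lloyd's algorithm and its variants*, arXiv:1612.02099, 2016.
11. A. Ritchie, R. A. Vandermeulen and C. Scott, *Consistent estimation of identifiable nonparametric mixture models from grouped observations*, arXiv:2006.07459, 2020.
12. H. Robbins, *Asymptotically subminimax solutions of compound statistical decision problems*, Proc. Second Berkeley Symp. Math. Statist. Probab., 1951.
13. S. Slama, Y. Slaoui, G. Le Du and C. Perret, *Non-parametric multivariate kernel regression estimation to describe cognitive processes and mental representations*, Stat. Optim. Inf. Comput., vol. 10, pp. 1021–1043, 2022.
14. G. Tang, R. J. A. Little and T. E. Raghunathan, *Analysis of multivariate missing data with nonignorable nonresponse*, Biometrika, vol. 90, pp. 747–764, 2003.
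15. R. Ulrich and J. Miller, *Effects of truncation on reaction time analysis*, J. Exp. Psychol. Gen., vol. 123, pp. 34–80, 1994.
16. T. van Erven and P. Harremoës, *Rényi divergence and Kullback–Leibler divergence*, IEEE Trans. Inform. Theory, vol. 60, pp. 3797–3820, 2014.
17. A. Vedaldi and S. Soatto, *Quick shift and kernel methods for mode seeking*, European Conference on Computer Vision, 2008.
18. M. Vogt and O. Linton, *Classification of non-parametric regression functions in longitudinal data models*, J. R. Stat. Soc. Ser. B, vol. 79, pp. 5–27, 2017.
19. M. Vogt and O. Linton, *Multiscale clustering of nonparametric regression curves*, J. Econometrics, vol. 216, pp. 305–325, 2020.
20. T. Wang, Q. Li, D. J. Bucci, Y. Liang, B. Chen and P. K. Varshney, *K-medoids clustering of data sequences with composite distributions*, IEEE Trans. Signal Process., vol. 67, pp. 2093–2106, 2019.
21. M. Yamamoto and Y. Terada, *K-means clustering for sparsely observed longitudinal data*, arXiv:2411.08256, 2024.
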